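# The Limits of Cycle Removal in Software Model Checking of Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner, Frenkel, Hofmann and Lohse find counterexamples to $\forall^*\exists^*$ HyperTSL(T) formulas by deleting two kinds of spurious witnesses from an automaton: those with an infeasible window of length $k$, and those that end in an infeasible cycle. We ask whether one can tell, for a given $k$, if *any* choice of cycles reveals a counterexample. In every theory, one cycle per state of the automaton suffices. If the automaton's labels are conjunctions of integer difference bounds, one feasibility test on an exponentially larger automaton subsumes all choices of cycles. If, in addition, every trace of the program is feasible, the question is PSPACE-complete in the size of the automata, although model checking is undecidable for the same class. The question becomes undecidable if the specification may contain one disequality, or if $k$ is not given.

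## 1 Introduction

Many requirements on software compare several executions, and are therefore hyperproperties [6]. Refinement and generalized noninterference have the form $\forall^*\exists^*$: every execution needs a witness execution that relates to it in a prescribed way. To refute such a property, one has to find an execution for which all candidate witnesses fail.

Finkbeiner, Frenkel, Hofmann and Lohse [9] do this for infinite-state programs. Their algorithm collects the candidate witnesses in a Büchi automaton over program statements. It discards the candidates that are inconsistent within $k$ consecutive steps. It then discards those that end in an infeasible cycle, such as one that decrements a nonnegative counter forever. A feasible program trace with no remaining candidate is a counterexample.

There may be infinitely many infeasible cycles, so the algorithm stops after a chosen number of rounds. If it has found nothing, the user does not know whether to continue. In this paper, we study the resulting question: *can one decide whether removing cycles will ever reveal a counterexample?*

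The natural guess is that one cannot, because the question quantifies over cycles of unbounded length and inherits the alternation of the specification. We show that the alternation can be eliminated. This makes the question decidable on a class of integer programs whose model checking problem is undecidable.

*Overview.* Cycle removal deletes only countably many traces. Consequently, the candidates for a counterexample that it reveals have at most $N$ different tails, where $N$ is the number of states (Sec. 3). An automaton can guess these tails and check that they cover all candidates. For difference bounds, that is, inequalities $\alpha-\beta\le c$, it can also guess a termination proof for each tail, one statement at a time (Sec. 4). Sec. 5 shows where decidability ends, and Sec. 6 gives two examples.

*Contributions.* Fix $k$, and suppose that the labels of the automaton are conjunctions of integer difference bounds.

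- We replace the rounds of cycle removal by one feasibility test, which is sound and subsumes every choice of cycles (Thm. 2).
- We show that the success of cycle removal is PSPACE-complete, in the size of the automata, for programs without infeasible traces. It remains decidable if the program's assertions only test Petri net counters (Thm. 3).
- For programs without infeasible traces, we also decide success for *some* $k$, provided that a finite automaton for the consistent windows is given (Thm. 4). Without this proviso, that problem is undecidable (Thm. 5).
- We show that success becomes undecidable if $\omega$-regular sets are removed in place of cycles (Thm. 5), or if one disequality is added to the specification (Thm. 6). Both results hold for a fixed formula and programs without assertions.

**Related Work.** Other methods for $\forall^*\exists^*$ properties of software use predicate abstraction [4] or symbolic execution [7]. Refinement by $\omega$-regular sets of infeasible traces comes from termination analysis [10]. We know of no earlier study of the success problem for the refinements of [9].

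The infeasibility of a *given* cycle is a termination problem. Bozga, Iosif and Konečný [5] decide it for difference bounds and relate it to linear ranking functions. Our Lemma 1 is a variant of their result and, like their zigzag automata, cuts paths in a constraint graph into slices. For general integer linear inequalities, termination of a loop is undecidable [20], while bounded runtime is PSPACE-complete [19]. For difference constraints with branching, termination is undecidable [3]. Our problem differs from these in that the cycles are unknown and must jointly exhaust all witnesses for one trace.

We use three further known ideas. The counting argument in Thm. 1 comes from the theory of $\omega$-automatic structures [14, 2]. Tracking boundedly many runs with one counter each is familiar from finite-valued weighted automata [8]. The proof of Thm. 4 adapts the alternating-color technique [12].

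## 2 Preliminaries

*A program automaton* $\mathcal P$ is a Büchi automaton in which all states are accepting and every transition is labeled with an assertion, an assignment, or a nondeterministic assignment $c:=*$ to a memory cell. A trace is *feasible* if it can be executed from the initial assignment, which we take to be zero everywhere. A finite or infinite sequence of statements is *executable* if it can be executed from *some* assignment. Factors and suffixes of executable sequences are executable. If $\mathcal P$ has no assertions, all its traces are feasible.

*The combined product* is defined in [9] for a HyperTSL(T) formula $\varphi=\forall^m\exists^{m'}.\,\psi$. Here, $\psi$ is an LTL formula over predicate and update terms, with Büchi automaton $\mathcal A_\psi$. Let $\mathcal P^m$ be the lockstep composition of $m$ copies of $\mathcal P$, and let $\Sigma$ be its alphabet. The combined product $\mathcal P^{m+m'}\otimes\mathcal A_\psi$ is a Büchi automaton over a finite set $\Gamma$ of labels. A label executes one statement in each copy and reads new inputs, which are treated as cells. It then asserts each term of $\psi$ or its negation, as prescribed by a transition of $\mathcal A_\psi$. The map $h:\Gamma\to\Sigma$ keeps the statements of the first $m$ copies.

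A trace is *$k$-feasible* if all its factors of length $k$ are executable. For $k\ge1$, let $\mathcal B_k$ be the automaton from [9] that accepts the $k$-feasible traces of the combined product. We keep only the labels that occur in $\mathcal B_k$, so each label is executable. The *fiber* of $\sigma\in\Sigma^\omega$ is its set of candidate witnesses,
$$F_k(\sigma)=\{\tau\in\mathcal L(\mathcal B_k)\mid h(\tau)=\sigma\}.$$

A feasible trace $\sigma$ of $\mathcal P^m$ is a *counterexample* if no trace in $F_k(\sigma)$ is executable. In that case $\mathcal P$ violates $\varphi$, since witnesses for an execution of $\sigma$ would give an executable trace in its fiber [9, proof of Thm. 5].

## 3 Cycle Removal in the Limit

**Definition 1.** A word $\varrho\in\Gamma^+$ is an *infeasible cycle* if $\varrho^\omega$ is not executable. A set $C$ of infeasible cycles *exposes* $\sigma$ if every trace in the fiber of $\sigma$ has a suffix $\varrho^\omega$ with $\varrho\in C$. We then call $\sigma$ *exposable*. Cycle removal *succeeds at $k$* if some feasible trace of $\mathcal P^m$ is exposable with respect to $\mathcal B_k$.

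After removing the cycles in $C$, the algorithm of [9] searches for exactly the feasible traces that $C$ exposes. We say that two traces *have the same tail* if they agree at all but finitely many positions.

**Theorem 1.** *Let the theory be arbitrary, and let $\mathcal B_k$ have $N$ states. If a finite or infinite set $C$ exposes $\sigma$, then the traces in $F_k(\sigma)$ have at most $N$ different tails, and at most $N$ cycles from $C$ already expose $\sigma$.*

*Proof.* All traces in $F_k(\sigma)$ are ultimately periodic, so the fiber is countable. Suppose it contains $N+1$ traces with pairwise different tails, and fix an accepting run for each. At every position, two of the runs are in the same state. Hence some pair of runs meets infinitely often.

Cut this pair at meeting points so that, in every segment, the two traces differ and both runs visit an accepting state. Choosing either run in each segment gives uncountably many traces in $F_k(\sigma)$, a contradiction. Finally, having a suffix $\varrho^\omega$ depends only on the tail, so one cycle per tail suffices. ∎

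The rounds in [9] enumerate only the *simple* cycles of the current automaton, so their outcome depends on how automata are represented and complemented. Definition 1 removes this dependence. Every trace found in any number of rounds is exposable. Conversely, every exposable trace is exposed by one round on an equivalent automaton, given an exact infeasibility test.

To see the converse, let $C$ be finite, and assume that each $\varrho\in C$ ends some accepted trace. An accepting run on that trace repeats an accepting state, within the periodic part, at a distance divisible by $|\varrho|$. Thus a rotation of a power of $\varrho$ labels an accepting closed walk. Let $\ell$ be a common multiple of the lengths of these walks, and add a step counter modulo $\ell$ to the states. Each walk, repeated to length $\ell$, is now a simple cycle.

## 4 Cycle Removal for Difference Bounds

From now on, the cells form a finite set $V$ and range over $\mathbb Z$. A label $\gamma$ denotes a relation $R_\gamma\subseteq\mathbb Z^V\times\mathbb Z^V$ between old and new values. Constants are written in binary.

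**Definition 2.** A label is a *difference-bound label* if its relation is given by a conjunction of inequalities $\alpha-\beta\le c$. Here $c\in\mathbb Z$, and each of $\alpha,\beta$ is the old value of a cell, the new value of a cell, or $0$.

Such relations are closed under sequential composition. Hence $\mathcal B_k$ has difference-bound labels if the following hold:

- The assignments of $\mathcal P$ have the forms $y:=z+c$, $y:=c$ and $y:=*$.
- Its assertions are conjunctions of difference bounds.
- Every term of $\psi$ is a single difference bound, which may relate different traces.

The temporal structure of $\psi$ is unrestricted. Equalities $y=z+c$ and the corresponding update terms are also allowed if every transition of $\mathcal A_\psi$ requires them to be true.

### 4.1 Ranking Cycles Statement by Statement

Let $\Lambda=\{-1,0,1\}^V$. For an executable label $\gamma$ and $\lambda,\lambda'\in\Lambda$, define
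$$\mathrm{cost}_\gamma(\lambda,\lambda')=\sup\{\lambda'\cdot x'-\lambda\cdot x\mid (x,x')\in R_\gamma\}\in\mathbb Z\cup\{\infty\}.$$
The constraint matrix is totally unimodular, so this value is computable in polynomial time. For $w=\gamma_0\cdots\gamma_{\ell-1}$, let $\mathrm{cost}_w(\lambda,\lambda')$ be the minimum of $\sum_t\mathrm{cost}_{\gamma_t}(\lambda_t,\lambda_{t+1})$ over all sequences $\lambda=\lambda_0,\dots,\lambda_\ell=\lambda'$ in $\Lambda$. By telescoping, every execution of $w$ from $x$ to $x'$ satisfies
$$\lambda'\cdot x'-\lambda\cdot x\le\mathrm{cost}_w(\lambda,\lambda').\tag{1}$$

We say that $\lambda$ *ranks* $w$ if $\mathrm{cost}_w(\lambda,\lambda)<0$ and $\mathrm{cost}_w(\lambda,0)<\infty$. In that case $\lambda$ also ranks every positive power of $w$.

**Lemma 1.** *A nonempty word $\varrho$ of executable difference-bound labels is an infeasible cycle iff some $\lambda\in\Lambda$ ranks some power of $\varrho$.*

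The proof is in App. A.1. What matters is that the finite set $\Lambda$ does not depend on $\varrho$.

### 4.2 Removing All Cycles at Once

We give the construction for any Büchi automaton $\mathcal U$ over $\Sigma$, any $N$-state Büchi automaton $\mathcal B$ over executable difference-bound labels $\Gamma$, and any map $h:\Gamma\to\Sigma$. Fibers, Definition 1 and Thm. 1 carry over unchanged. The main case is $\mathcal U=\mathcal P^m$ and $\mathcal B=\mathcal B_k$.

For $0\le r\le N$, the *cover automaton* $\mathcal D_r$ reads letters $(s,\gamma_1,\dots,\gamma_r)$ with $h(\gamma_i)=s$ for all $i$. It accepts $(\sigma,\tau_1,\dots,\tau_r)$ iff $\sigma\in\mathcal L(\mathcal U)$ and every trace in the fiber of $\sigma$ has the same tail as some $\tau_i$. In particular, $\mathcal D_0$ accepts the traces of $\mathcal U$ with an empty fiber.

To build $\mathcal D_r$, take the Büchi automaton with $O(N(r+1))$ states that guesses a trace in the fiber and checks that it differs from each $\tau_i$ infinitely often. Complement it and intersect with $\mathcal U$. With the complementation of [13], states have polynomial-size descriptions and transitions can be checked in polynomial time.

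**Definition 3.** The graph $H_r$ has vertices $(p,\vec\mu,\vec\nu)$, where $p$ is a state of $\mathcal D_r$ and $\vec\mu,\vec\nu\in\Lambda^r$. A transition of $\mathcal D_r$ from $p$ to $p'$ on $(s,\gamma_1,\dots,\gamma_r)$ gives an edge with the same label from $(p,\vec\mu,\vec\nu)$ to $(p',\vec\mu',\vec\nu')$ whenever all values $\mathrm{cost}_{\gamma_i}(\mu_i,\mu_i')$ and $\mathrm{cost}_{\gamma_i}(\nu_i,\nu_i')$ are finite. The *weight* of this edge is the vector $(\mathrm{cost}_{\gamma_i}(\mu_i,\mu_i'))_{i\le r}$.

A *certificate* at an accepting state $p$ is a nonempty walk from some $(p,\vec\lambda,\vec\lambda)$ to $(p,\vec\lambda,\vec0)$ whose total weight is negative in all $r$ components.

**Lemma 2.** *Suppose that a word with first component $u$ leads $\mathcal D_r$ to $p$, and that a certificate at $p$ is labeled $(v,\varrho_1,\dots,\varrho_r)$. Then $uv^\omega\in\mathcal L(\mathcal U)$, and $\{\varrho_1,\dots,\varrho_r\}$ exposes $uv^\omega$. Every exposable trace of $\mathcal U$ with a nonempty fiber arises in this way, with $r\le N$ and $u$ nonempty.*

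*Proof.* The certificate shows that $\lambda_i$ ranks $\varrho_i$, so $\varrho_i$ is an infeasible cycle. Repeating the certificate's loop at $p$ gives an accepting run of $\mathcal D_r$. Hence $uv^\omega\in\mathcal L(\mathcal U)$, and every trace in its fiber ends in some $\varrho_i^\omega$.

Conversely, let $\sigma$ be exposable with a nonempty fiber. By Thm. 1, we can choose representatives $\tau_1,\dots,\tau_r$ of the tails in the fiber, with $1\le r\le N$. The word $(\sigma,\tau_1,\dots,\tau_r)$ is ultimately periodic and accepted by $\mathcal D_r$. An accepting run visits some accepting state $p$ at two positive positions in the periodic part whose distance is a multiple of the period. So the word consists of a nonempty prefix leading to $p$, followed by repetitions of a loop $(v,\varrho_1,\dots,\varrho_r)$ at $p$.

Each $\varrho_i^\omega$ has a non-executable suffix, so $\varrho_i$ is an infeasible cycle. By Lemma 1, after we replace the loop by a common power, each $\varrho_i$ is ranked by some $\lambda_i$. The sequences attaining $\mathrm{cost}_{\varrho_i}(\lambda_i,\lambda_i)$ and $\mathrm{cost}_{\varrho_i}(\lambda_i,0)$ form a certificate. ∎

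An automaton over program statements can add up the costs in fresh cells. This eliminates the number of rounds as a parameter.

**Theorem 2.** *If $\mathcal B_k$ has difference-bound labels, one can construct a Büchi automaton $\mathcal E$, of size exponential in that of $\mathcal P^m$ and $\mathcal B_k$, whose labels extend those of $\mathcal P^m$ by statements on fresh cells, such that:*

1. *every feasible trace of $\mathcal E$ projects to a counterexample;*
2. *every feasible exposable trace of $\mathcal P^m$ is the projection of a feasible trace of $\mathcal E$.*

The construction and proof are in App. A.2.

### 4.3 Deciding Success

**Lemma 3.** *For $\mathcal U$, $\mathcal B$ and $h$ as in Sec. 4.2, it is decidable in polynomial space whether $\mathcal U$ accepts an exposable trace. If it does, it accepts a trace $uv^\omega$ that is exposed by at most $N$ cycles of length $|v|$, where $|uv|$ is at most exponential in the input size.*

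*Proof (sketch).* The graph $H_r$ is exponentially large, but has at most $N$ weights. A shortest certificate is therefore at most exponentially long and can be guessed edge by edge. See App. A.3. ∎

Success also requires the exposed trace to be feasible. This forces some restriction on $\mathcal P$: for $\psi=\mathit{false}$, success just means that $\mathcal P$ has a feasible trace, which is undecidable for two-counter machines.

We call $\mathcal P$ a *net program* if its assertions have the form $y\ge c$, and the cells they test change only by increments and by decrements $y:=y-c$ directly preceded by $\mathit{assert}(y\ge c)$.

**Theorem 3.** *Let $\mathcal P^m$ and $\mathcal B_k$ be given, where $\mathcal B_k$ has difference-bound labels.*

1. *For programs in which every trace is feasible, deciding whether cycle removal succeeds at $k$ is PSPACE-complete. Hardness holds for $k=1$, a fixed formula, and programs without assertions.*
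2. *For net programs, the problem is decidable.*

When executability of windows is a regular property, $k$ can be eliminated as well.

**Theorem 4.** *Let every trace of $\mathcal P$ be feasible, and let $\mathcal B_1$ have difference-bound labels. Let $\mathcal W$ be a finite automaton that accepts a finite factor of a trace of $\mathcal B_1$ iff it is executable. Given $\mathcal P^m$, $\mathcal B_1$ and $\mathcal W$, it is decidable in polynomial space whether cycle removal succeeds at some $k$.*

Both theorems are proved in App. A.4, except for the lower bound, which is in App. A.5.

The automaton $\mathcal W$ exists, for example, if the labels only compare cell values with each other and with $0$. It then tracks the order of these values. This is exact over $\mathbb Q$, and a finite rational execution can be scaled to an integer one.

## 5 The Boundary of Decidability

We use two fixed formulas, each with the one-state automaton for its invariant:
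$$\varphi_0=\forall\pi\,\exists\pi'.\ \Box(a_\pi=a_{\pi'}\wedge g_{\pi'}\ge0),$$
$$\varphi_1=\forall\pi\,\exists\pi'.\ \Box(a_\pi=a_{\pi'}\wedge g_{\pi'}\ge0\wedge l_{\pi'}\le0\wedge d_{\pi'}\ne0).$$
A program is *plain* if it only uses the statements $y:=z+c$, $y:=c$ and $y:=*$. Plain programs with $\varphi_0$ fall under Thm. 3(1).

**Theorem 5.** *For plain programs and the formula $\varphi_0$, it is undecidable*

1. *whether cycle removal succeeds at some $k$;*
2. *whether the program satisfies $\varphi_0$;*
3. *whether removing some $\omega$-regular set of non-executable traces from $\mathcal B_1$ empties the fiber of some program trace.*

*Items 2 and 3 hold even for programs with $\mathcal L(\mathcal B_k)=\mathcal L(\mathcal B_1)$ for all $k$.*

The proof, in App. A.5, is a reduction from weighted automata. For the programs in the last sentence, Thm. 3 decides success over all windows and all cycles, while model checking remains undecidable.

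**Theorem 6.** *For plain programs, the formula $\varphi_1$, and every fixed $k\ge1$, it is undecidable whether cycle removal succeeds at $k$. This remains true if only cycles that cannot be executed even once may be removed.*

*Proof (sketch).* The universal trace proposes a run of a counter machine of length $L$, whose zero tests have errors $e_0,\dots,e_{L-1}$. The witness has to choose a number in $\{0,\dots,2L-1\}$ that differs from all numbers $2(t+e_t)$ and $2(t-e_t)+1$. This is impossible exactly when all errors are zero. See App. A.6. ∎

If $d_{\pi'}\ne0$ is written as the disjunction of the two terms $d_{\pi'}<0$ and $d_{\pi'}>0$, Thm. 3 applies again. Thus two equivalent formulas can have a decidable and an undecidable success problem. The reason is that splitting the disequality can turn one candidate witness into uncountably many.

## 6 Demonstration of the Results

**One Additional Loop.** The second example of [9] chooses $n$ and $p$ arbitrarily. If $p=0$, it repeats $n:=n-1$, and otherwise it repeats $n:=n-2$. The specification is $\forall\pi\exists\pi'.\,\Box(p_\pi\ne p_{\pi'}\wedge n_\pi<n_{\pi'})$. One cycle exposes the trace through the first branch.

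Now allow the second branch to choose between $n:=n-2$ and $n:=n-3$ in every step. The trace through the first branch is still a counterexample. However, its fiber is uncountable for every $k$, so no set of cycles exposes it. Every trace through the second branch has an executable candidate through the first. Hence cycle removal succeeds at no $k$.

**Exponentially Long Cycles.** Consider $\varphi_0$ and a program with $r$ branches. Branch $i$ starts with $n_i:=*$. It then repeatedly chooses a letter $j\in\{1,\dots,r\}$ and executes
$$a:=j;\quad n_i:=n_i+c_{ij};\quad g:=n_i,$$
where $c_{ii}=-1$, $c_{i,i-1}=2$, and $c_{ij}=0$ otherwise. The program has $O(r^2)$ transitions. For every $k$, each fiber has exactly one trace per branch.

Suppose that the letters of $\sigma$ eventually repeat a word with $f_j$ occurrences of $j$, and put $f_0=0$. The candidate in branch $i$ ends in an infeasible cycle iff $f_i>2f_{i-1}$. These conditions can be met together, so cycle removal succeeds. They force $f_r\ge2^r-1$, so it takes $r$ cycles, each of length at least $2^r-1$. The length bound in Lemma 3 therefore cannot be made polynomial.

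## 7 Conclusions

We have shown that cycle removal only reveals counterexamples whose candidate witnesses have boundedly many tails. For difference-bound labels and a given $k$, this replaces the unbounded iteration by one feasibility test. It also makes success decidable for programs without infeasible traces and for net programs. Decidability is lost with one disequality, with unbounded windows in general, or with $\omega$-regular refinements.

We leave open the exact complexity for net programs, and whether a practical implementation of Thm. 2 can avoid building the cover automaton in full.

## References

1. S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *Inf. Comput.* 282, 2022.
2. V. Bárány, Ł. Kaiser, S. Rubin. Cardinality and counting quantifiers on omega-automatic structures. STACS 2008.
3. A. M. Ben-Amram. Size-change termination with difference constraints. *ACM TOPLAS* 30(3), 2008.
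4. R. Beutner, B. Finkbeiner. Software verification of hyperproperties beyond k-safety. CAV 2022.
5. M. Bozga, R. Iosif, F. Konečný. Deciding conditional termination. *LMCS* 10(3), 2014.
6. M. R. Clarkson, F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18(6), 2010.
7. A. Correnson, T. Nießen, B. Finkbeiner, G. Weissenbacher. Finding ∀∃ hyperbugs using symbolic execution. OOPSLA 2024.
8. E. Filiot, R. Gentilini, J.-F. Raskin. Finite-valued weighted automata. FSTTCS 2014.
9. B. Finkbeiner, H. Frenkel, J. Hofmann, J. Lohse. Automata-based software model checking of hyperproperties. NFM 2023.
10. M. Heizmann, J. Hoenicke, A. Podelski. Termination analysis by learning terminating programs. CAV 2014.
11. D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *Int. J. Algebra Comput.* 4(3), 1994.
12. O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.
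13. O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM TOCL* 2(3), 2001.
14. D. Kuske, M. Lohrey. First-order and counting theories of ω-automatic structures. *J. Symb. Log.* 73(1), 2008.
15. E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM J. Comput.* 13(3), 1984.
16. A. R. Meyer, L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. SWAT 1972.
17. M. L. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
18. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28(4), 1981.
19. On the termination of linear constraint loops. arXiv:2612.20477.
20. Termination is undecidable for linear constraint loops over the integers. arXiv:2612.41275.

## A Detailed Proofs

### A.1 Proof of Lemma 1

⇐ Let $\lambda$ rank a power $w$ of $\varrho$, and suppose that $w^\omega$ has an execution. By (1), the value $\lambda\cdot x$ decreases by at least one with every copy of $w$. Again by (1), it is at least $-\mathrm{cost}_w(\lambda,0)$ at the start of every copy. This is impossible.

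⇒ Replace the constant $0$ by an extra cell $o$ that no label changes. Form a graph with nodes $(V\cup\{o\})\times\mathbb N$, where the second component is the *level*. The label at position $t$ of $\varrho^\omega$ relates levels $t$ and $t+1$. Each of its inequalities $\alpha-\beta\le c$ gives an edge from $\beta$ to $\alpha$ of weight $c$, which we assign to *layer* $t$. An integer solution of all these inequalities would give an execution after subtracting the value of $o$. So there is no solution.

Let $\mathrm{dist}(\beta,\alpha)$ be the infimum of the weights of walks from $\beta$ to $\alpha$. We claim that some distance is $-\infty$. Otherwise, enumerate the nodes and assign integers one at a time, maintaining $\mathrm{val}(\alpha)-\mathrm{val}(\beta)\le\mathrm{dist}(\beta,\alpha)$. A new node $\eta$ must satisfy
$$\mathrm{val}(\alpha)-\mathrm{dist}(\eta,\alpha)\le\mathrm{val}(\eta)\le\mathrm{val}(\beta)+\mathrm{dist}(\beta,\eta)$$
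for all earlier $\alpha,\beta$. By the triangle inequality, each of these finitely many lower bounds is at most each upper bound. The process therefore yields a solution, which proves the claim.

Hence one of the following cases holds.

- **Case 1:** there is a simple cycle $P$ of negative weight. Put $t_0=0$.
- **Case 2:** there is no negative cycle, and two fixed nodes are joined by simple paths $P$ of arbitrarily negative weight. Let $t_0$ be a multiple of $|\varrho|$ that exceeds the levels of both nodes.

For $t\ge t_0$, add up the inequalities of the edges of $P$ in layer $t$, and call their total weight $w_t$. Since $P$ is simple, every node has coefficient $-1$, $0$ or $1$ in this sum. A node at level $t+1$ touches only layers $t$ and $t+1$, and has equally many incoming and outgoing edges in $P$. Its coefficients in the two sums are therefore opposite. After setting $o=0$, the sum for layer $t$ reads
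$$\lambda_{t+1}\cdot x'-\lambda_t\cdot x\le w_t$$
for a sequence $(\lambda_t)$ in $\Lambda$ that is eventually zero. This inequality holds on the relation of the label at position $t$. Thus, for all large $j$,
$$\mathrm{cost}_{\varrho^j}(\lambda_{t_0},0)\le\sum_{t\ge t_0}w_t.\tag{2}$$

In Case 1, we have $\lambda_0=0$, because level $0$ touches only layer $0$. By (2), the vector $0$ ranks $\varrho^j$.

In Case 2, the layers below $t_0$ contain finitely many edges, and $P$ uses each at most once. So the right side of (2) becomes arbitrarily negative. Consider the finite graph on $\Lambda$ with an edge of weight $\mathrm{cost}_\varrho(\lambda,\lambda')$ whenever this value is finite. It has walks of arbitrarily negative weight that end in $0$. Hence it has a negative cycle through some $\lambda$ from which $0$ is reachable.

The vertex $0$ has a self-loop, since $\mathrm{cost}_\varrho(0,0)\le0$. Let $j$ be a positive multiple of the length of the negative cycle that is at least the length of a path from $\lambda$ to $0$. Then $\lambda$ ranks $\varrho^j$. ∎

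### A.2 Proof of Theorem 2

Take $\mathcal U=\mathcal P^m$, $\mathcal B=\mathcal B_k$, and fresh cells $b,D_1,\dots,D_N,E_1,\dots,E_N$, all initially zero. The automaton $\mathcal E$ chooses $r\le N$ and works in two phases.

In the first phase, it follows $\mathcal D_r$ for at least one step. A transition on $(s,\gamma_1,\dots,\gamma_r)$ is labeled $s;\,b:=*$. At an accepting state $p$, it may choose $\vec\lambda\in\Lambda^r$ and enter the second phase, remembering $p$ and $\vec\lambda$.

In the second phase, it follows $H_r$ from $(p,\vec\lambda,\vec\lambda)$. An edge executes $s$ and then, for all $i\le r$,
$$D_i:=D_i+\mathrm{cost}_{\gamma_i}(\mu_i,\mu_i');\qquad E_i:=E_i+\mathrm{cost}_{\gamma_i}(\nu_i,\nu_i').$$
Every edge entering $(p,\vec\lambda,\vec0)$ has a second version that *closes a block*. This version additionally executes, for all $i\le r$,
$$\mathit{assert}(D_i<0\wedge E_i\le b);\quad D_i:=0;\quad E_i:=0,$$
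and leads to an accepting copy of $(p,\vec\lambda,\vec\lambda)$. These copies are the only accepting states. The size bound follows from that of $H_r$.

*Item 1.* A feasible trace of $\mathcal E$ projects to a feasible trace $\sigma$. An accepting run on it gives a word $(\sigma,\tau_1,\dots,\tau_r)$ accepted by $\mathcal D_r$. Fix an execution of the trace, and with it the value of $b$ in the second phase. Each $\tau_i$ is eventually cut into blocks $w$ with $\mathrm{cost}_w(\lambda_i,\lambda_i)<0$ and $\mathrm{cost}_w(\lambda_i,0)\le b$.

If a suffix of $\tau_i$ had an execution, then by (1) the values $\lambda_i\cdot x$ at block boundaries would decrease forever while staying at least $-b$. So no suffix of $\tau_i$ is executable. Every trace in $F_k(\sigma)$ shares a suffix with some $\tau_i$, so $\sigma$ is a counterexample.

*Item 2.* If the fiber is nonempty, follow the prefix from Lemma 2 and repeat its certificate forever. Choose $b$ to be the largest value of any $E_i$ at the end of the certificate. If the fiber is empty, follow an accepting run of $\mathcal D_0$, and close a block at each return to an accepting state that it visits infinitely often. ∎

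### A.3 Proof of Lemma 3

The automaton $\mathcal U$ accepts an exposable trace iff, for some $r\le N$, there is a certificate at a reachable accepting state of $\mathcal D_r$. This follows from Lemma 2 and, for empty fibers, from the fact that a nonempty $\mathcal D_0$ has a reachable accepting loop. It remains to bound the length of a certificate.

Let $H_r$ have $M$ vertices, and let $K\ge1$ bound the absolute values of the entries of its weights. Both numbers are at most exponential. Cut a certificate at the first visit to each vertex. Within each piece, erase simple cycles until its length is at most $M$. The remaining walk is nonempty, has length at most $M^2$, and visits the same vertices. Each erased cycle can therefore be reinserted any number of times. For $r=0$, the remaining walk is already a certificate.

For $r\ge1$, the erased cycles have at most $(2MK+1)^r$ different weight vectors. Keep one cycle for each vector. The multiplicities that make all $r$ total weights negative are described by $r$ linear equations over $\mathbb N$, after adding slack variables. This system is solvable, has $q\le(2MK+1)^r+r$ unknowns, and has entries of absolute value at most $A=M^2K+1$. By [18], such a system has a solution with entries at most $q(rA)^{2r+1}$. Since $r\le N$, we obtain a certificate of at most exponential length.

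The prefix leading to $p$ can be chosen without repeated states. A nondeterministic algorithm guesses the prefix and the certificate edge by edge. It stores $p$, $\vec\lambda$, the current vertex, a step counter and $r$ sums, all with polynomially many bits. Savitch's theorem completes the proof. ∎

### A.4 Upper Bounds in Theorems 3 and 4

*Theorem 3(1).* If every trace of $\mathcal P$ is feasible, so is every trace of $\mathcal P^m$. Apply Lemma 3 to $\mathcal P^m$ and $\mathcal B_k$.

*Theorem 3(2).* The tested cells of $\mathcal P^m$ behave as the places of a Petri net. A trace $uv^\omega$ is thus feasible iff $uv$ can be executed from the initial assignment and $v$ has a nonnegative effect on every tested cell.

We claim that cycle removal succeeds iff there are a prefix $u$ and a certificate with first component $v$, as in Lemma 2, such that $uv^\omega$ is feasible. Lemma 2 gives this except when the feasible exposable trace has an empty fiber. In that case, an accepting run of $\mathcal D_0$ visits some accepting state infinitely often. By Dickson's lemma, between two of these visits no tested cell has a net decrease. This gives $u$ and $v$.

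Now let a Petri net with control states guess the prefix and the certificate while simulating the tested cells. In additional places, it separately accumulates the positive and the negative contributions to the effect of $v$ and to each weight. At the end, it checks the required inequalities by cancelling tokens in pairs and discarding the permitted surplus, and it empties the remaining places. Success is thereby reduced to Petri net reachability, which is decidable [15].

*Theorem 4.* Add a bit, called a *mark*, to the letters of $\Sigma$ and $\Gamma$. It does not affect the relation of a label, and $h$ preserves it. Let $\mathcal U^\sharp$ accept the traces of $\mathcal P^m$ with infinitely many marked positions $0=t_0<t_1<\cdots$. Let $\mathcal B^\sharp$ accept those traces of $\mathcal B_1$, marked in this way, in which every factor $[t_j,t_{j+2})$ is executable. It runs two copies of $\mathcal W$ at a time and has polynomial size.

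We show that cycle removal succeeds at some $k$ iff $\mathcal U^\sharp$ accepts a trace that is exposable with respect to $\mathcal B^\sharp$. The theorem then follows from Lemma 3.

⇒ Let $C$ expose $\sigma$ with respect to $\mathcal B_k$, and mark the multiples of $k$. Every window of length $k$ lies within some $[t_j,t_{j+2})$. So every trace in the marked fiber is $k$-feasible and, without its marks, ends in $\varrho^\omega$ for some $\varrho\in C$. With its marks, it ends in repetitions of a marked copy of $\varrho^k$, which is an infeasible cycle.

⇐ By Lemma 3, we may take the marked trace to be ultimately periodic. Consecutive marks then have distance at most some $\ell$. Let $\sigma$ be the unmarked trace, and put $k=2\ell$. Every trace in $F_k(\sigma)$, equipped with these marks, is accepted by $\mathcal B^\sharp$. It therefore ends in an infeasible cycle. ∎

### A.5 Proof of Theorem 5 and the Lower Bound in Theorem 3

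Let $\mathcal A$ be a nondeterministic finite automaton with integer weights on its transitions. Call a word *good* if it has an accepting run of nonnegative total weight. It is undecidable whether all words are good [11, 1]. If all weights are zero, this is the universality problem, which is PSPACE-hard [16]. We may assume that the letters are positive integers, that there is one initial state, and that every state has a transition on every letter.

The program starts with $n:=*$ and moves to the initial state of $\mathcal A$. It then proceeds in steps of three statements each.

- A transition of $\mathcal A$ with letter $j$ and weight $c$ becomes $a:=j;\ n:=n+c;\ n:=n$.
- From every accepting state, $a:=0;\ g:=n;\ S$ leads to the initial state.
- From every other state, $a:=0;\ g:=-1;\ S$ leads to the initial state.

In the program $\mathcal P_{\mathrm{reset}}$, the statement $S$ is $n:=0$. In $\mathcal P_{\mathrm{keep}}$, it is $n:=n$. Both programs are plain. The two copies in the combined product assign to $a$ at the same positions. A trace of the product is therefore $1$-feasible iff both copies choose the same letters and the witness never executes $g:=-1$.

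Suppose that all words are good. Given any execution, the witness starts with $n=0$ and follows the same letters. On each word terminated by $0$, it takes an accepting run of nonnegative weight. On an infinite remainder without $0$, it takes any run. So both programs satisfy $\varphi_0$, and neither has a counterexample.

Suppose that $w$ is not good. Let $\sigma$ be an ultimately periodic program trace with the letters $(w0)^\omega$. In every trace of $F_1(\sigma)$, the witness takes an accepting run of negative weight on each copy of $w$.

- In $\mathcal P_{\mathrm{reset}}$, the factor from a reset to the next statement $g:=n$ is not executable. Hence $F_k(\sigma)=\emptyset$ for $k=3|w|+3$. This proves item 1.
- In $\mathcal P_{\mathrm{keep}}$, the values that the witness assigns to $g$ decrease forever. So $F_1(\sigma)$ contains no executable trace. It is $\omega$-regular because $\sigma$ is ultimately periodic. This proves items 2 and 3.
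- If all weights are zero, $w$ has no accepting run, so $F_1(\sigma)=\emptyset$. This proves the lower bound in Thm. 3.

Finally, for $\mathcal P_{\mathrm{keep}}$, every finite factor of a $1$-feasible trace is executable. It suffices to start with $a_\pi=a_{\pi'}$ and $g_{\pi'}=0$, and to choose $n_{\pi'}$ large enough. Hence $\mathcal L(\mathcal B_k)=\mathcal L(\mathcal B_1)$ for all $k$. ∎

### A.6 Proof of Theorem 6

**Lemma 4.** *Let $e_0,\dots,e_{L-1}\in\mathbb Z$. The numbers $2(t+e_t)$ and $2(t-e_t)+1$, for $0\le t<L$, cover $\{0,\dots,2L-1\}$ iff all $e_t$ are zero.*

*Proof.* If all $e_t$ are zero, the claim is clear. Conversely, if the numbers cover the set, then $t\mapsto t+e_t$ and $t\mapsto t-e_t$ are both permutations of $\{0,\dots,L-1\}$. Therefore
$$2\sum_t t^2=\sum_t(t+e_t)^2+\sum_t(t-e_t)^2=2\sum_t t^2+2\sum_t e_t^2,$$
and all $e_t$ vanish. ∎

Consider a finite graph whose edges increment, decrement or zero-test one of three integer counters $c_1,c_2,c_3$, all initially zero. It has an initial vertex and a different final vertex without outgoing edges. A path from the initial to the final vertex is *correct* if all its zero tests hold.

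The existence of a correct path is undecidable, by reduction from two-counter machines [17]. To simulate the test $c_i>0$, move one or more units from $c_i$ to $c_3$ and test $c_i=0$. Then move units back and test $c_3=0$.

For a path from the initial vertex, let $e_t$ be the value of the counter tested by its edge at position $t\ge0$. Put $e_t=0$ if that edge is not a test. Note that $|e_t|\le t$.

We construct a plain program that starts with $d:=1$ and then makes repeated *attempts* to follow a path. Put $c_0=0$. Before the edge at position $t$ of an attempt, the program maintains
$$p_i=y-2(t+c_i),\qquad q_i=y-2(t-c_i)-1\qquad(0\le i\le3).$$
An attempt consists of the following steps.

1. Execute $y:=*$, followed by $p_i:=y$ and $q_i:=y-1$ for all $i$. Move to the initial vertex.
2. To take the edge with number $j$, execute $a:=j;\ d:=p_i;\ d:=q_i$. Here $c_i$ is the tested counter, with $i=0$ if there is no test. Then, for every $i$, add $-2-2\delta_i$ to $p_i$ and $-2+2\delta_i$ to $q_i$, where $\delta_i$ is the effect of the edge on $c_i$.
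3. At the final vertex, execute $g:=y;\ l:=p_0+1$, and start a new attempt.

For an attempt that ends after $L$ edges, the last three conjuncts of $\varphi_1$ require exactly that the witness chooses $y$ with
$$0\le y\le2L-1,\qquad y\ne2(t+e_t),\qquad y\ne2(t-e_t)+1\qquad(0\le t<L).$$
By Lemma 4, such a $y$ exists iff the path is not correct.

Suppose that a correct path exists, and let $\sigma$ repeat the corresponding attempt forever. The program branches only by assigning different constants to $a$. Hence, in a $1$-feasible trace over $\sigma$, the witness follows the same transitions as $\sigma$. This trace ends in the cycle formed by one attempt, which cannot be executed even once. That cycle exposes $\sigma$ for every $k\ge1$.

Suppose that no correct path exists. Given any execution, let the witness follow the same transitions. In each attempt that ends, it chooses a suitable $y$ by Lemma 4. In an attempt that never ends, it chooses $y=-1$. Step 3 is then never reached, and all excluded values are nonnegative because $|e_t|\le t$. So the program satisfies $\varphi_1$, and cycle removal succeeds at no $k$. ∎
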